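# Multiplicative bias correction in high dimension: exact minimax rates for smooth discrete distributions under a logarithmic Sobolev inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately the joint probability mass function $f$ of $d$ categorical variables, each with $q$ levels, can be estimated from $n$ observations. We assume that the mixed differences of $\log f$ up to an integer order $s\ge2$ are summable around each variable, and that $f$ satisfies a logarithmic Sobolev inequality, both with constants free of $d$. Interactions of all orders are allowed. For all $n\ge2$ and $d\ge1$, the minimax squared Hellinger risk has the exact order $\min\{1,\ d/(\log n)^{2s-1},\ q^d/n\}$. The middle term is attained, adaptively, by a multiplicative correction of Aitchison–Aitken smoothing whose bandwidth does not tend to zero. A small fixed error therefore costs $\exp\{\Theta(d^{1/(2s-1)})\}$ observations. Every linear estimator needs $e^{cd}$ observations, and under smoothness alone so can every estimator. Our estimator involves a very large finite search and is not a practical algorithm.

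**Keywords** Discrete kernel · High-dimensional contingency table · Logarithmic Sobolev inequality · Minimax rate · Multiplicative bias correction

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a probability mass function (pmf) $f$ on $\mathbb T=\{0,\dots,q-1\}^d$. When $q^d$ exceeds $n$, most cells are empty. For such data Aitchison and Aitken (1976) proposed the kernel estimator

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x,X_i).$$

Harfouche et al. (2018) reduced the bias of discrete kernel estimators with the multiplicative bias corrections (MBC) of Terrell and Scott (1980) and Jones et al. (1995). They ended by proposing multivariate versions. For fixed $d$, the cell frequencies already converge at the parametric rate. The central question is thus how much smoothing and bias correction can gain when $d$ is large.

Optimal rates are known for sparse tables with many ordered categories in a fixed dimension; see Hall and Titterington (1987) and Aerts et al. (1997). Grund and Hall (1993) studied $\hat f_h$ for binary data of growing dimension. Polynomial sample sizes suffice for Ising models (Devroye et al. 2020) and for sparse Bayesian networks (Huang et al. 2026), where interactions have bounded order. Chandrasekaran et al. (2026) study low-degree approximation under dependent laws for supervised learning. The closest result concerns continuous data. For a class of densities with Lipschitz score, the preprint arXiv:2612.27425 shows that the logarithm of the sample size needed for a fixed total variation error has order $d^{1/2}\log d$.

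This paper finds the exact rate for discrete data, for every integer smoothness $s\ge2$, with no bound on the order of the interactions and no known graph. Dependence is restricted only by a logarithmic Sobolev inequality (LSI), whose constant may be any fixed number $\Lambda\ge1$. The rate is $\min\{1,d/(\log n)^{2s-1},q^d/n\}$, with no logarithmic gap. We also show that no linear estimator, and hence no fixed higher-order kernel, comes near this rate.

Section 2 recalls the kernel and fixes notation. Section 3 defines the estimator and states the main theorems. Section 4 gives two families of pmfs that show the need for a nonlinear estimator and for a restriction on dependence. Section 5 concludes, and the Appendix contains the proofs.

## 2 Discrete kernel estimator

The product Aitchison–Aitken, or Dirac discrete uniform, kernel is

$$K_h(x,y)=\prod_{i=1}^dk_h(x_i,y_i),\qquad k_h(a,b)=(1-h)\mathbb I_{a=b}+\frac h{q-1}\mathbb I_{a\ne b}.$$

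We write $K_hv(x)=\sum_yK_h(x,y)v(y)$, so that $\mathbb E\hat f_h=K_hf$. Errors are measured by the squared Hellinger distance $H^2(f,g)=\sum_x(\sqrt{f(x)}-\sqrt{g(x)})^2$. It satisfies $H^2\le\sum_x|f(x)-g(x)|\le2H$.

Derivatives are replaced by differences. Let $\tau_i^av(x)$ be the value of $v$ at $x$ with $x_i$ replaced by $a$, and put $\nabla_i^a=\tau_i^a-I$. For $S\subset\{1,\dots,d\}$ define

$$[v]_S=\max_{(a_i)_{i\in S}}\Big\|\prod_{i\in S}\nabla_i^{a_i}v\Big\|_\infty,\qquad \|v\|_{(s)}=\max_j\sum_{S\ni j,\ |S|\le s}[v]_S,\qquad \Gamma(v)=\sum_{i,a}(\nabla_i^av)^2 .$$

In particular $[v]_\emptyset=\|v\|_\infty$. The number $[\log f]_{\{i\}}$ is the largest conditional log odds of variable $i$, and $[\log f]_{\{i,j\}}$ is the largest conditional log odds ratio of variables $i$ and $j$.

## 3 MBC for high-dimensional discrete kernels

### 3.1 Estimators

Given a pmf $g$ and a positive pilot function $e^V$, define

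$$\tilde f_{g,V}(x)=e^{V(x)}\sum_{y\in\mathbb T}K_h(x,y)\,\frac{K_hg(y)}{K_he^V(y)} .\tag{1}$$

As in Jones et al. (1995), the pilot is multiplied by a kernel average of a ratio. Here both terms of the ratio are smoothed, so (1) is one step of the iteration of Richardson (1972) and Lucy (1974).

The function $\tilde f_{g,V}$ is positive and sums to one. If $K_hg=K_hf$ and $e^V\propto f$, it equals $f$ for every $h$. We can therefore keep $h$ fixed and leave the removal of bias to the pilot. The pair $(g,V)$ is chosen from the data in Sect. 3.4.

### 3.2 Approximation properties

Fix integers $q,s\ge2$ and real numbers $L>0$ and $\Lambda\ge1$. Let $\mathcal F=\mathcal F_d(s,L,\Lambda)$ be the set of positive pmfs on $\mathbb T$ with the following properties.

**A1.** $\|\log f\|_{(s)}\le L$.

**A2.** $f$ satisfies LSI($\Lambda$), that is, $\operatorname{Ent}_f(v^2)\le\Lambda\,\mathbb E_f\Gamma(v)$ for all $v$. Here $\operatorname{Ent}_f(w)=\mathbb E_f(w\log w)-\mathbb E_fw\,\log\mathbb E_fw$.

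Given A1, assumption A2 follows from Dobrushin's condition (Marton 2015), but it is much weaker. It holds for strongly mixing lattice fields (Stroock and Zegarlinski 1992), and for ferromagnetic Ising models with bounded susceptibility (Bauerschmidt and Dagallier 2024).

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $q,s,L,\Lambda$.

**Theorem 1** *There is a bandwidth $h=h(q,s,L)>0$ with the following property. For all $d\ge1$ and $\varepsilon\in(0,1]$ there is a finite set $\mathcal G$ of pmfs of the form (1) such that*

$$\sup_{f\in\mathcal F}\ \min_{\tilde f\in\mathcal G}H(f,\tilde f)\le\varepsilon,\qquad \log|\mathcal G|\le\exp\big\{C(d/\varepsilon^2)^{1/(2s-1)}\big\}.$$

*Proof* See the Appendix. □

### 3.3 Global property

**Theorem 2** *For all $n\ge2$ and $d\ge1$,*

$$c\,\rho_{n,d}\le\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E H^2(f,\hat f)\le C\rho_{n,d},\qquad \rho_{n,d}=\min\Big\{1,\ \frac d{(\log n)^{2s-1}},\ \frac{q^d}n\Big\},$$

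*where the infimum is over all pmf-valued estimators. The upper bound is attained by the estimator of Sect. 3.4, which does not use $s$, $L$ or $\Lambda$.*

*Proof* See the Appendix. □

*Remark 1* For a sufficiently small fixed error, in Hellinger or total variation distance, the logarithm of the required sample size has exact order $d^{1/(2s-1)}$. In high dimension, more smoothness thus lowers the power of $d$ in the exponent.

The upper bound extends to latent class models in which the variables remain dependent within each class.

**Corollary 1** *For $n\ge2N$, the minimax squared Hellinger risk over mixtures of $N$ members of $\mathcal F$ is at most $Cd/\{\log(n/N)\}^{2s-1}$.*

### 3.4 Choice of the pilot and smoothing parameter

We use selection by robust tests (Birgé 2006). Given countably many pmfs $\tilde f$ with weights $\Delta(\tilde f)\ge0$ such that $\sum e^{-\Delta(\tilde f)}\le1$, this method selects one of them, $\hat f$, so that for every $f$

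$$\mathbb EH^2(f,\hat f)\le C\inf_{\tilde f}\Big\{H^2(f,\tilde f)+\frac{1+\Delta(\tilde f)}n\Big\},\tag{2}$$

where $C$ is universal.

As candidates we take the sets $\mathcal G$ of Theorem 1, for all integers $s\ge2$, $L,\Lambda\ge1$ and all $\varepsilon=2^{-j}$, $j\ge0$. Their members get the weight $s+L+\Lambda+j+\log|\mathcal G|$. We add the cell frequencies of the first half of the sample, with weight 1, and select using the second half. The frequencies are needed only for the term $q^d/n$.

## 4 Illustrations from two families of pmfs

Call an estimator *linear* if $\hat f(x)=n^{-1}\sum_iW(x,X_i)$ for a nonrandom real function $W$, which may depend on $n$ and $d$. This covers all discrete kernels with nonrandom bandwidths and all additive combinations of them. Such estimators already fail on product pmfs.

**Theorem 3** *If $n\le ce^{cd}$, every linear estimator satisfies $\sup_{f\in\mathcal F}\mathbb E\sum_x|\hat f(x)-f(x)|>1/2$.*

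Next we drop A2. Put

$$\alpha(f)=\frac14\max_i\sum_{j\ne i}[\log f]_{\{i,j\}}.$$

The inequality $\alpha(f)<1$ is a form of Dobrushin's condition. In terms of this coefficient, the need for exponentially many observations begins exactly at 1.

**Theorem 4** *Let $\mathcal D_\alpha$ be the set of pmfs satisfying A1 and $\alpha(f)\le\alpha$. Constants now depend on $q,s,L,\alpha$.*

*(i) If $0<\alpha<1$, the minimax squared Hellinger risk over $\mathcal D_\alpha$ has order $\rho_{n,d}$.*

*(ii) If $\alpha>1$ and $L\ge13+\log q$, this risk is at least $1/192$ whenever $n\le ce^{cd}$.*

Both theorems and Corollary 1 are proved in the Appendix.

## 5 Conclusion

Under A1 and A2, a multiplicative correction of Aitchison–Aitken smoothing reduces the required sample size from exponential in $d$ to $\exp\{\Theta(d^{1/(2s-1)})\}$, and no method improves the order of this exponent.

The result concerns sample size only. We do not claim that the original Terrell–Scott or Jones–Linton–Nielsen estimators attain the rate, or that it can be attained in time polynomial in $n$. We also leave open the case $\alpha=1$, and whether a Poincaré inequality can replace A2.

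## Appendix

We write KL for relative entropy, TV for total variation distance, and $\mu P$ for the image of a pmf $\mu$ under a Markov kernel $P$. Put

$$\mathcal U=\{V:\|V\|_{(s)}\le L\},\qquad m_\varepsilon=(d/\varepsilon^2)^{1/(2s-1)}.$$

Fixed powers of $d/\varepsilon$, and also $\exp\{C\log(2d)\log(2/\varepsilon)\}$, are at most $e^{Cm_\varepsilon}$.

Lemmas 1 and 2 approximate smooth functions under a *known* pmf. Lemmas 3–6 turn this into a short list of corrections for a known input law. Lemmas 7 and 8 then allow us to reach an unknown $f$ from the uniform pmf.

### Standard tools

**(T1)** The LSI tensorizes and implies a Poincaré inequality. Reweighting a pmf by a function with $\max/\min\le\varrho$ multiplies its LSI constant by at most $\varrho$. The uniform pmf satisfies LSI(1/2). See Diaconis and Saloff-Coste (1996).

Every product pmf satisfies LSI(8). Indeed, for $d=1$ and $v\ge0$ with maximum $M$,

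$$\operatorname{Ent}(v^2)\le\mathbb E\{v^2\log(v^2/M^2)-v^2+M^2\}\le2(\operatorname{osc}v)^2\le8\,\mathbb E\Gamma(v).$$

**(T2)** Let $\mu$ satisfy LSI($C$) and $\|\log\mu\|_{(1)}\le C$, and let $\Gamma(u)\le1$. Exchanging the two ends of each edge gives $\mathbb E_\mu\Gamma(e^{\lambda u/2})\le C\lambda^2\mathbb E_\mu e^{\lambda u}$. Herbst's argument (Boucheron et al. 2013) then gives

$$\mathbb E_\mu e^{\lambda(u-\mathbb E_\mu u)}\le e^{C\lambda^2},\qquad \mu(|u-\mathbb E_\mu u|>z)\le2e^{-cz^2}.$$

Applying the entropy inequality to $u=\sum_jc_j\mathbb I_{x_j\in B_j}$ shows that the one-dimensional marginals of any pmf $\mu'$ satisfy $\sum_j\mathrm{TV}(\mu'_j,\mu_j)^2\le C\,\mathrm{KL}(\mu'\|\mu)$.

**(T3)** Suppose that all conditional probabilities of one coordinate given the others are at least $\beta>0$ under $\mu$. Suppose also that changing $x_j$ moves the conditional law of $x_i$ by at most $J_{ij}$ in TV, where $J$ is symmetric with zero diagonal and row sums at most $\alpha<1$. Then:

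(a) $\mu$ satisfies an LSI whose constant depends only on $\alpha$ and $\beta$ (Marton 2015, Theorem 2 and Corollary 2).

(b) For $j<k$, changing $x_j$ moves the law of $x_k$ given $x_1,\dots,x_{k-1}$ by at most $\sum_{i\ge k}(I-J)^{-1}_{ki}J_{ij}\le(I-J)^{-1}_{kj}$ in TV. This is Dobrushin's comparison theorem (Georgii 2011, Theorem 8.20).

**(T4)** By Sudakov's inequality, the image of a Euclidean ball of radius $\varrho$ under a linear map $B$ has an $\varepsilon$-net of log-cardinality at most $C\varrho^2\|B\|_{HS}^2/\varepsilon^2$. For operators on $L^2$ of a pmf, the Hilbert–Schmidt norm satisfies $\|B\|_{HS}\le\|B\|_{2\to\infty}$.

**(T5)** Let pmfs $f_\xi$ be indexed by a cube of dimension $D$. Suppose that $H^2(f_\xi,f_{\xi'})$ is at least $\eta$ times the Hamming distance, and at most $1/n$ for neighbours. Assouad's lemma (Tsybakov 2009) then bounds the minimax squared Hellinger risk below by $\eta D/64$.

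### Approximation under a known pmf

For $g\in\mathcal F$, let $D_iv=v-\mathbb E_g(v\mid x_j,\ j\ne i)$ and $A=\sum_iD_i$. Each $D_i$ is an orthogonal projection of $L^2(g)$, and $|D_iv|\le[v]_{\{i\}}$.

**Lemma 1** *For $U\in\mathcal U$ put $\zeta_i=D_iA^{s-2}U$. Then $\|\zeta_i\|_\infty+\sum_j[\zeta_i]_{\{j\}}\le C$ for all $i$, and $\|A^{s-1}U\|_{(1)}\le C$.*

*Proof* Put $|v|_r=\sum_{|S|\le r}[v]_S$, and let $|v|_{r,j}$ be the same sum restricted to $S\ni j$. Omitting the values $a_i$ from the notation, we have the Leibniz rule

$$\nabla_S(vw)=\sum_{R\subset S}(\nabla_Rv)(\tau_R\nabla_{S\setminus R}w).\tag{3}$$

Hence $|vw|_r\le|v|_r|w|_r$ and $|vw|_{r,j}\le|v|_{r,j}|w|_r+|v|_r|w|_{r,j}$. On families $(v_i)_{i\le d}$, the norm

$$N_r(v)=\max_i|v_i|_r+\max_j\sum_i|v_i|_{r,j}$$

is therefore submultiplicative. Since $\nabla_i^b\nabla_i^a=-\nabla_i^b$, we have $[\nabla_i^av]_S\le[v]_{S\cup\{i\}}$. It follows that

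$$|\nabla_i^av|_{r-1}\le2\|v\|_{(r)},\qquad\sum_i|\nabla_i^av|_{r-1,j}\le2r\|v\|_{(r)}.\tag{4}$$

The conditional probabilities of $g$ are $p_i^a=e^{\nabla_i^a\log g}/Z_i$, where $Z_i=\sum_ae^{\nabla_i^a\log g}\ge1$. By (4) and the exponential series, the numerators and $Z$ have bounded $N_{s-1}$ norm. Applying (3) to $Z_i^{-1}Z_i=1$ gives, for $S\neq\emptyset$,

$$[Z_i^{-1}]_S\le\sum_{R\subsetneq S}[Z_i^{-1}]_R[Z_i]_{S\setminus R}.$$

Thus $N_r(Z^{-1})\le1+N_{r-1}(Z^{-1})N_r(Z)$, and by induction $N_{s-1}(p^a)\le C$.

Now $D_iv=-\sum_ap_i^a\nabla_i^av$. So for $2\le r\le s$,

$$\|Av\|_{(r-1)}\le N_{r-1}\big((D_iv)_i\big)\le C\|v\|_{(r)}.$$

Iterating from $r=s$ down to $r=2$ proves both claims. □

**Lemma 2** *For $g\in\mathcal F$ and $\varepsilon\in(0,1]$, every subset of $\mathcal U$ contains an $\varepsilon$-net of itself for the seminorm $\operatorname{Var}_g^{1/2}$, of log-cardinality at most $e^{Cm_\varepsilon}$.*

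*Proof* All norms refer to $g$.

*Semigroup bounds.* Since $p_i^a\ge e^{-L}/q$, assumption A2 gives $\operatorname{Ent}(v^2)\le C_0\langle v,Av\rangle$. So $A\ge2/C_0$ on centred functions. For a permutation $\sigma$ of $\{1,\dots,d\}$, put $M=\sum_j\sigma(j)D_j$. Using $\|D_jv\|_2\le\|v\|_2$ for the indices with $\sigma(j)\le z$, we get

$$\operatorname{Ent}(v^2)\le C_0\{z\|v\|_2^2+z^{-1}\langle v,Mv\rangle\},\qquad z>0.$$

We apply the method of Gross (1975) and Davies and Simon (1984). Let $B\in\{A,M\}$, let $v>0$, let $p(u)\ge2$ be increasing, and put $w=(e^{-uB}v)^{p(u)/2}$. Differentiation and the inequality $(a^{p-1}-b^{p-1})(a-b)\ge\frac2p(a^{p/2}-b^{p/2})^2$ give

$$\|w\|_2^2\,\frac{d}{du}\log\|e^{-uB}v\|_{p(u)}\le\frac{p'(u)}{p(u)^2}\operatorname{Ent}(w^2)-\frac2{p(u)}\langle w,Bw\rangle .$$

For $B=A$ take $p(u)=2e^{2u/C_0}$. The right side is then nonpositive. For $B=M$ take $p(u)=p(1-u/u_2)^{-2}$ and $z=C_0/(u_2-u)$ on $[0,u_2)$. The derivative is then at most $2C_0^2/(u_2^2p)$. Hence, for $u_1,u_2>0$ and $p=2e^{2u_1/C_0}$,

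$$\|e^{-u_1A}\|_{2\to p}\le1,\qquad\|e^{-u_2M}\|_{p\to\infty}\le\exp\{2C_0^2/(u_2p)\}.\tag{5}$$

*Truncation.* Let $m=C_1m_\varepsilon$ with $C_1\ge1$, and let $U\in\mathcal U$ be centred. By Lemma 1, the component of $U$ on the eigenvalues of $A$ above $m$ has squared norm at most

$$m^{1-2s}\sum_j\|D_jA^{s-1}U\|_2^2\le Cd\,m^{1-2s}.$$

For $\ell\ge0$, let $\Pi_\ell$ be the spectral projection of $A$ on $(k_\ell/2,k_\ell]$, where $k_\ell=m2^{-\ell}$. At most $C\log(2m)$ of these are nonzero, and

$$\Pi_\ell U=A^{1-s}\Pi_\ell\sum_iD_i\zeta_i.$$

Let $\sigma_i(j)$ be the rank of $[\zeta_i]_{\{j\}}$ in decreasing order, and let $M_i$ be the corresponding operator. Lemma 1 gives $[\zeta_i]_{\{j\}}\le C/\sigma_i(j)$, so

$$\langle\zeta_i,M_i\zeta_i\rangle\le\sum_j\sigma_i(j)[\zeta_i]_{\{j\}}^2\le C.$$

Let $\Theta_{i\ell}$ be the spectral projection of $M_i$ on $[0,z_\ell]$, where $z_\ell=m^24^{s\ell}$. Then $\|\zeta_i-\Theta_{i\ell}\zeta_i\|_2^2\le C/z_\ell$. By duality, $\|\Pi_\ell\sum_iD_iv_i\|_2^2\le k_\ell\sum_i\|v_i\|_2^2$ for all $(v_i)$. Replacing each $\zeta_i$ by $\Theta_{i\ell}\zeta_i$ therefore changes $\Pi_\ell U$ by a function of squared norm at most

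$$Cd\,k_\ell^{3-2s}/z_\ell=Cd\,m^{1-2s}8^{-\ell}.$$

So, for large $C_1$, the function $U$ is within $\varepsilon/4$ of $B_\sigma\zeta$, where

$$B_\sigma v=\sum_\ell A^{1-s}\Pi_\ell\sum_iD_i\Theta_{i\ell}v_i,\qquad\sum_i\|\zeta_i\|_2^2\le Cd.$$

The map $B_\sigma$ depends on $U$ only through $\sigma_1,\dots,\sigma_d$.

*Counting.* Take $u_1=m/k_\ell=2^\ell$ and $u_2=m/z_\ell$ in (5). Since $\|D_i\|_{p\to p}\le2$,

$$\|\Theta_{i\ell}D_i\Pi_\ell\|_{HS}\le e^{2m}\|e^{-u_2M_i}D_ie^{-u_1A}\|_{2\to\infty}\le2\exp\big\{2m+C_0^2\,m\,4^{s\ell}e^{-2^{\ell+1}/C_0}\big\}\le e^{Cm},$$

uniformly in $\ell$. Taking adjoints and summing over $i$ and $\ell$ gives $\|B_\sigma\|_{HS}\le e^{Cm}$. Apply (T4) with radius $\varepsilon/4$ to each of the $(d!)^d$ maps $B_\sigma$. This covers $\mathcal U$ by the stated number of balls of radius $\varepsilon/2$. Finally, choose one point of the given subset in each ball that meets it. □

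### Correction of a known input law

Let $T_t=\exp(tq^{-1}\sum_{i,a}\nabla_i^a)$. This is $K_h$ with $h=(1-1/q)(1-e^{-t})$.

**Lemma 3** *There is $t_0(q,s,L)>0$ such that $\|\log T_te^V\|_{(s)}\le2L$ for all $V\in\mathcal U$ and $t\le t_0$.*

*Proof* The function $V_t=\log T_te^V$ solves $\partial_tV_t=q^{-1}\sum_{i,a}(e^{\nabla_i^aV_t}-1)$. Fix $j$ and $S\ni j$, and put $u=\nabla_SV_t$ and $v=\nabla_i^aV_t$. We have $\nabla_je^v=w\nabla_jv$, where

$$w=\int_0^1e^{(1-\theta)v+\theta\tau_jv}\,d\theta>0,\qquad |w|_{s-1}\le e^{|v|_{s-1}}.$$

By (3),

$$\nabla_Se^v=w\nabla_Sv+\sum_{\emptyset\ne R\subset S\setminus\{j\}}(\nabla_Rw)(\tau_R\nabla_{S\setminus R}v).$$

Here $\nabla_Sv=\nabla_i^au$ if $i\notin S$, and $\nabla_Sv=-u$ if $i\in S$. In both cases, at a point where $|u|$ is maximal, the term $w\nabla_Sv$ does not increase $|u|$. Only the sum over $R$ can therefore increase $[V_t]_S$.

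Sum over $S\ni j$ with $|S|\le s$, allowing for the $q$ possible values in $\tau_j$. By (4), the right derivative of $|V_t|_{s,j}$ is at most $2sq\,e^{2\|V_t\|_{(s)}}\|V_t\|_{(s)}$. This differential inequality proves the lemma. □

We now fix $t\le t_0$ so small that $h\le1/2$ and $2he^LL\le1/2$, and write $K=T_t=K_h$. For $V\in\mathcal U$ define the Markov kernel

$$P_V(y,x)=e^{V(x)}K(x,y)/Ke^V(y).$$

Then $P_0=K$ and $\tilde f_{g,V}=gKP_V$. Also $fKP_U=f$ when $U=\log f$.

Each pmf $P_V(y,\cdot)$ satisfies the hypotheses of (T3) with $\alpha=1/2$ and $\beta\ge c$. To see this, note that the conditional probability of $x_i\ne y_i$ is at most $2he^L$. Changing $x_j$ tilts the conditional law of $x_i$ by a function $w$ of oscillation at most $[V]_{\{i,j\}}$. Along the exponential interpolation between the two laws, the bound $2he^L$ persists and the speed in TV is at most $\mathbb E|w-w(y_i)|$. So we may take $J_{ij}=2he^L[V]_{\{i,j\}}$.

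The next lemma is a two-scale argument of the kind used by Lu and Yau (1993).

**Lemma 4** *Let $\nu\in\mathcal F_{kd}(s,L',\Lambda')$ be the law of $z\in\mathbb T^k$, and let $y$ be the last block of $z$. For $V\in\mathcal U$, the pmf $\pi_V(z,x)=\nu(z)P_V(y,x)$ belongs to $\mathcal F_{(k+1)d}(s,L'+C,C\Lambda')$.*

*Proof* Assumption A1 follows from Lemma 3. For A2, write $P=P_V(y,\cdot)$ and $F(z)=\|v(z,\cdot)\|_{L^2(P)}$. Then

$$\operatorname{Ent}_{\pi_V}(v^2)=\mathbb E_\nu\operatorname{Ent}_P(v^2)+\operatorname{Ent}_\nu(F^2).$$

By (T3), it suffices to prove $\Gamma(F)\le C\,\mathbb E_P\Gamma(v)$.

Let $\tilde z$ differ from $z$ in one coordinate, and let $\tilde P$ be the corresponding kernel. Then

$$|F(\tilde z)-F(z)|\le\|v(\tilde z,\cdot)-v(z,\cdot)\|_{L^2(\tilde P)}+\big|\,\|v(z,\cdot)\|_{L^2(\tilde P)}-F(z)\big|.$$

We have $\tilde P=P$ unless the changed coordinate is some $y_j$. In that case $\tilde P/P$ is a function of $x_j$ alone, bounded by $C$. So the squares of the first terms sum to at most $C\,\mathbb E_P\Gamma(v)$.

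The second term vanishes if $F(z)=0$. Otherwise it is at most $CF(z)\,\mathrm{TV}(P'_j,P_j)$, where $P'=v(z,\cdot)^2P/F(z)^2$. By (T2) and (T3), the squares of these terms sum to at most $C\operatorname{Ent}_P(v^2)\le C\,\mathbb E_P\Gamma(v)$. □

**Lemma 5** *For $U,V\in\mathcal U$ and $y\in\mathbb T$, put $\mu=P_U(y,\cdot)$ and $\mu'=P_V(y,\cdot)$. Then $H^2(\mu,\mu')\le C\operatorname{Var}_{\mu'}(U-V)$.*

*Proof* Put $\varphi=\log(\mu/\mu')$, which equals $U-V$ up to a constant. We first show that

$$\operatorname{Var}_\mu\varphi\le C_2\,\mathrm{KL}(\mu\|\mu').\tag{6}$$

Let $z_k^2$ be the relative entropy between the laws of $x_k$ given $x_1,\dots,x_{k-1}$ under $\mu$ and $\mu'$. Put $Z=\sum_kz_k^2$, so that $\mathbb E_\mu Z=\mathrm{KL}(\mu\|\mu')$. All these conditional probabilities are at least $\beta$. By Pinsker's inequality, $\varphi-Z$ is a sum of martingale differences whose conditional variances are at most $Cz_k^2$. Thus $\mathbb E_\mu(\varphi-Z)^2\le C\,\mathbb E_\mu Z$.

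On pairs of $q$-point pmfs $p,p'\ge\beta$, the function $\sqrt{\mathrm{KL}(p\|p')}$ is Lipschitz. Indeed, the gradient of KL along the simplices is $O(|p-p'|)$, while $\sqrt{\mathrm{KL}}\ge c|p-p'|$. By (T3), changing $x_j$ therefore changes $z_k$ by at most $b_{kj}$, for a nonrandom matrix $b$ of operator norm at most $C$.

Let $X\sim\mu$, and let $X^j$ be $X$ with coordinate $j$ conditionally resampled. The Poincaré inequality, in the one-sided form used for self-bounding functions (Boucheron et al. 2013), gives

$$\operatorname{Var}_\mu Z\le C\sum_j\mathbb E\{Z(X)-Z(X^j)\}_+^2\le C\,\mathbb E_\mu\sum_j\Big(\sum_k2z_kb_{kj}\Big)^2\le C\,\mathbb E_\mu Z .$$

This proves (6).

Now put $\Xi=\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu)=\mathbb E_{\mu'}\{(e^\varphi-1)\varphi\}$. Splitting at $\varphi=a>0$ and using (6),

$$\Xi\le e^a\mathbb E_{\mu'}\varphi^2+a^{-1}\mathbb E_\mu\varphi^2\le e^a(\operatorname{Var}_{\mu'}\varphi+\Xi^2)+a^{-1}(C_2\Xi+\Xi^2).$$

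Taking $a=2C_2$ gives $\Xi\le C_3(\operatorname{Var}_{\mu'}\varphi+\Xi^2)$.

Replace $U$ by $V+\theta(U-V)\in\mathcal U$ for $0\le\theta\le1$. The corresponding $\Xi_\theta$ is continuous, vanishes at $\theta=0$, and satisfies $\Xi_\theta\le C_3(\operatorname{Var}_{\mu'}\varphi+\Xi_\theta^2)$. If $\operatorname{Var}_{\mu'}\varphi<1/(4C_3^2)$, it can never equal $1/(2C_3)$. Then $\Xi<1/(2C_3)$, and so $H^2\le\Xi\le2C_3\operatorname{Var}_{\mu'}\varphi$. In the remaining case use $H^2\le2$. □

**Lemma 6** *Let $\nu$ be as in Lemma 4 and $\varepsilon\in(0,1]$. There is a set $\mathcal V\subset\mathcal U$ with $\log|\mathcal V|\le e^{C'm_\varepsilon}$ such that, for every $U\in\mathcal U$, some $V\in\mathcal V$ satisfies*

$$\mathbb E_\nu H^2\big(P_U(y,\cdot),P_V(y,\cdot)\big)\le\varepsilon^2.$$

*The constant $C'$ also depends on $k,L',\Lambda'$.*

*Proof* For each $V\in\mathcal U$, Lemmas 2 and 4 give an $\varepsilon$-net $\mathcal N(V)\subset\mathcal U$ for $\operatorname{Var}_{\pi_V}^{1/2}$, where members of $\mathcal U$ are viewed as functions of $x$. Put $B=2Ld$ and $\theta_0=\varepsilon^2/(1+B^2+B^3)$. Let $\mathcal V$ be the set of functions reachable from $0$ in at most $\lceil B/(\varepsilon^2\theta_0)\rceil$ moves of the form

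$$V\mapsto V+\theta_0(V'-V),\qquad V'\in\mathcal N(V).$$

This set has the stated size, and it lies in $\mathcal U$ by convexity.

Fix $U$ and define

$$\Phi(V)=\mathbb E_\nu\mathrm{KL}\big(P_V(y,\cdot)\|P_U(y,\cdot)\big),\qquad \varsigma^2(V)=\mathbb E_\nu\operatorname{Var}_{P_V(y,\cdot)}(U-V).$$

Differences of members of $\mathcal U$ have oscillation at most $B$, so $0\le\Phi\le B$.

Suppose that $\varsigma=\varsigma(V)\ge2\varepsilon$, and choose $V'\in\mathcal N(V)$ within $\varepsilon$ of $U$. The derivative of $\Phi(V+\theta(V'-V))$ at $\theta=0$ is

$$\mathbb E_\nu\operatorname{Cov}_{P_V(y,\cdot)}(V'-V,\ V-U)\le-\varsigma^2+\varepsilon\varsigma\le-2\varepsilon^2.$$

The second derivative is an averaged variance plus an averaged third cumulant, so it is at most $B^2+B^3$ on $[0,1]$. The move therefore lowers $\Phi$ by more than $\varepsilon^2\theta_0$.

Since $\Phi\ge0$, some $V\in\mathcal V$ has $\varsigma(V)<2\varepsilon$. Apply Lemma 5 and rescale $\varepsilon$. □

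### Two properties of the kernel

The next lemma is a discrete version of the simultaneous heat flow argument of Chen et al. (2022).

**Lemma 7** *Let a positive pmf $f$ satisfy LSI($\Lambda$), and let $t>0$. Then $fT_t$ satisfies LSI($\Lambda+8$). Define $Q:L^2(f)\to L^2(fT_t)$ by $Qr=T_t(fr)/T_tf$, and put $R=Q^*Q$ and $\lambda=e^{t/\{q(\Lambda+8)\}}$. Then $\|Rr\|_{L^{\lambda p}(f)}\le\|r\|_{L^p(f)}$ for all $p\ge2$.*

*Proof* The kernel $T_t$ commutes with translations modulo $q$. Minkowski's inequality therefore gives $\Gamma(\sqrt{T_tv^2})\le T_t\Gamma(v)$. The first claim follows from (T1) and

$$\operatorname{Ent}_{fT_t}(v^2)=\mathbb E_f\operatorname{Ent}_{T_t(x,\cdot)}(v^2)+\operatorname{Ent}_f(T_tv^2).$$

For the second claim, take $r>0$ and put $f_u=T_uf$ and $r_u=T_u(fr)/f_u$. Write $\tilde r=\tau_i^ar_u$. For fixed $p\ge2$,

$$\frac d{du}\mathbb E_{f_u}r_u^p=-\frac1q\mathbb E_{f_u}\sum_{i,a}\{r_u^p+(p-1)\tilde r^p-p\,r_u\tilde r^{p-1}\}\le-\frac1q\mathbb E_{f_u}\Gamma(r_u^{p/2}).$$

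The last step uses the arithmetic–geometric mean inequality $p\,r_u\tilde r^{p-1}\le2(r_u\tilde r)^{p/2}+(p-2)\tilde r^p$.

Together with the first claim, this shows that $\|r_u\|_{L^{p(u)}(f_u)}$ is nonincreasing when $p'/p=1/\{q(\Lambda+8)\}$. Finally, $Q^*=T_t$ is a conditional expectation, so it contracts every $L^p$ norm. □

For pmfs $f,g$ write $\omega(f,g)=\sum_x\min\{f(x),g(x)\}$. From now on $t$ is again the time fixed after Lemma 3.

**Lemma 8** *Let $f,g\in\mathcal F$, $\omega(f,g)\ge e^{-b}$ and $\delta\in(0,1/2]$. For $T\in\{T_{t/2},T_t\}$ and $a=C\{b+\log(1/\delta)\}$,*

$$\sum_x\{Tg(x)-e^aTf(x)\}_+\le\delta .$$

*Proof* Let $B=\{Tg>e^aTf\}$, which we may assume nonempty. Put $w=T\mathbb I_B$ and $u=\{1+\log(1/w)\}^{1/2}$. Then $\mathbb E_fw\le e^{-a}$, and it suffices to show that $\mathbb E_gw\le\delta$.

We first bound $\Gamma(u)$, using the entropy argument of Impagliazzo et al. (2014). Let $Y\sim T(x,\cdot)$, and let $e_j$ be the TV distance between the law of $Y_j$ and its law given $Y\in B$. The coordinates of $Y$ are independent, so Pinsker's inequality gives $\sum_je_j^2\le\frac12\log\{1/w(x)\}$.

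If $\tilde x$ differs from $x$ only at $j$, then $w(\tilde x)/w(x)$ is the conditional mean, given $Y\in B$, of $T(\tilde x,Y)/T(x,Y)$. This ratio is a function of $Y_j$ with values in $[1/C,C]$ and unconditional mean one. Hence $|\log w(\tilde x)-\log w(x)|\le Ce_j$. It follows that $\Gamma(u)\le\Gamma(\log w)/u^2\le C$.

By (T2), $u$ has Gaussian tails under both $f$ and $g$. As $\omega(f,g)\ge e^{-b}$, some value of $u$ is within $C\sqrt{b+1}$ of both means. So $|\mathbb E_fu-\mathbb E_gu|\le C\sqrt{b+1}$. Moreover,

$$e^{-a}\ge\mathbb E_fw\ge\tfrac12\exp\{-(\mathbb E_fu+C)^2\}.$$

If the constant in $a$ is large, these bounds give $\mathbb E_gu\ge\frac34\sqrt a$. Therefore

$$\mathbb E_gw\le g(u<\sqrt a/2)+e^{1-a/4}\le Ce^{-ca}\le\delta.\qquad\square$$

### Proof of Theorem 1

Write $U=\log f$, and assume $\varepsilon\le1/2$.

**Step 1: finding a pmf that overlaps $f$.** Fix $g\in\mathcal F$ and $b\ge13$. We construct a subset of $\mathcal F$, of log-cardinality at most $e^{Cm_1}$, with the following property: for every $f\in\mathcal F$ with $\omega(f,g)\ge e^{-b}$, it contains some $g'$ with $\omega(f,g')\ge e^{-b/2}$.

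Take such an $f$. By Lemma 8, $gK\ge w\cdot fK$ for a function $w$ with $0\le w\le e^{Cb}$ and $\mathbb E_{fK}w\in[0.9,1]$. Let $R$ be the operator of Lemma 7 for $f$. Direct calculation gives

$$(w\cdot fK)P_U=(Kw)f,\qquad (rf)KP_U=(Rr)f.$$

If $r\ge0$ and $\mathbb E_fr\le1$, interpolation between $L^1(f)$ and $L^{2\lambda}(f)$ gives $\|Rr\|_2\le\|r\|_2^\vartheta$, where $\vartheta=\lambda/(2\lambda-1)<1$. So there is a constant $k$ such that $r=R^kKw$ satisfies

$$\mu^*:=g(KP_U)^{k+1}\ge rf,\qquad\mathbb E_fr\ge0.9,\qquad\mathbb E_fr^2\le e^{b/4}.$$

By Markov's inequality, $\sum_x\min\{\mu^*,10e^{b/4}f\}\ge0.8$.

Now replace the $k+1$ factors $P_U$ one at a time, from left to right. Each time, apply Lemma 6 with accuracy $1/\{10(k+1)\}$ to the joint law of the chain built so far. Lemma 4 shows that this law is admissible, with bounded constants because $k$ is bounded.

This produces a list of pmfs $\mu=gKP_{V_0}\cdots KP_{V_k}$. The list does not depend on $f$ and has log-cardinality at most $e^{Cm_1}$. By telescoping, one of its members has $\mathrm{TV}(\mu,\mu^*)\le0.1$. For that member,

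$$\sum_x\min\{\mu,10e^{b/4}f\}\ge0.7.\tag{7}$$

For each $\mu$ in the list, choose one $g'\in\mathcal F$ that satisfies (7) in place of $f$, if there is any. Returning to $\mathcal F$ in this way keeps the constants from growing when the step is repeated. Two minorants of $\mu$ of mass at least 0.7 have common mass at least 0.4. Hence

$$\omega(f,g')\ge0.04\,e^{-b/4}\ge e^{-b/2},$$

as required.

The uniform pmf belongs to $\mathcal F$ and has overlap at least $q^{-d}$ with every $f$. Starting from it, repeat the construction $O(\log 2d)$ times. We obtain $\mathcal G_1\subset\mathcal F$ with $\log|\mathcal G_1|\le e^{Cm_1}$, such that every $f\in\mathcal F$ has $\omega(f,g)\ge e^{-13}$ for some $g\in\mathcal G_1$.

**Step 2: approximating $fK$.** Fix $g\in\mathcal G_1$, put $g_1=gT_{t/2}$, and consider the $f\in\mathcal F$ with $\omega(f,g)\ge e^{-13}$. Apply Lemma 8 with $f$ and $g$ exchanged. It shows that $fT_{t/2}$ is within $\ell_1$ distance $\varepsilon^2$ of $rg_1$, for some $r$ with $0\le r\le\varrho:=C\varepsilon^{-C}$.

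Let $Q$ and $R$ be the operators of Lemma 7 for $g_1$ and time $t/2$. Then $fK$ is within $\ell_1$ distance $\varepsilon^2$ of $(Qr)\cdot gK$.

Choose $j\le C\log(2d)$ with $2\lambda^j\ge d$. Since $g_1\ge e^{-Cd}$, we have $\|v\|_\infty\le C\|v\|_{L^{2\lambda^j}(g_1)}$ for all $v$. Thus $\|R^j\|_{HS}\le\|R^j\|_{2\to\infty}\le C$. Consequently, at most $C(\varrho/\varepsilon^2)^{4j}$ singular values of $Q$ exceed $\varepsilon^2/\varrho$.

A volume bound in the span of the corresponding singular vectors covers the functions $Qr$ by $L^2(gK)$-balls of radius $2\varepsilon^2$. The log-cardinality of this cover is at most

$$\exp\{C\log(2d)\log(2/\varepsilon)\}\le e^{Cm_\varepsilon}.$$

Group the pmfs $f$ by ball, and choose a representative $g'\in\mathcal F$ in each nonempty group. Within a group,

$$H^2(fK,g'K)\le\sum_x|fK-g'K|\le6\varepsilon^2.$$

**Step 3: correcting the bias.** For each representative $g'$, apply Lemma 6 to $\nu(x,y)=g'(x)K(x,y)$. Since $f=fKP_U$, some $V$ in the resulting list satisfies

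$$H(f,\tilde f_{g',V})\le H(fK,g'K)+H(g'KP_U,g'KP_V)\le(\sqrt6+1)\varepsilon .$$

The set of all pairs $(g',V)$ has log-cardinality at most $e^{Cm_\varepsilon}$. Replacing $\varepsilon$ by $\varepsilon/4$ finishes the proof. □

### Proof of Theorem 2 and Corollary 1

**Upper bound.** The frequencies have risk at most $Cq^d/n$, and $H^2\le2$ always. For the middle term, take a dyadic $\varepsilon$ with $\varepsilon^2$ of order $C_4d/(\log n)^{2s-1}$. We may assume $\varepsilon\le1$. For large $C_4$, Theorem 1 gives $\log|\mathcal G|\le\sqrt n$. By (2), the risk is at most $C(\varepsilon^2+n^{-1/2})\le C\varepsilon^2$.

For mixtures, approximate each component by a member of $\mathcal G$. Approximate the vector of weights by a Hellinger $\varepsilon$-net of size at most $(3/\varepsilon)^N$. By joint convexity of $H^2$, this gives a $2\varepsilon$-net of log-cardinality at most $Ne^{Cm_\varepsilon}$. The same argument, with $n/N$ in place of $n$, proves Corollary 1.

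**Lower bound.** Let $k=\min\{d,\lceil\log_qn\rceil\}$, and form $r=\lfloor d/k\rfloor$ independent blocks of $k$ variables. The remaining variables are independent and uniform. In each block choose $P=\lfloor q^k/2\rfloor$ disjoint pairs of cells. Give the two cells of each pair the probabilities $q^{-k}(1\pm a\xi)$, with a separate sign $\xi$ for each pair. An unpaired cell has probability $q^{-k}$. Take

$$a^2=c_1\min\{k^{2-2s},\ 1/r,\ q^k/n\}.$$

These pmfs satisfy $\|\log f_\xi\|_{(s)}\le2^{s+1}ak^{s-1}$, which is at most $L$ for small $c_1$. For $a\le1/3$ they satisfy LSI(1), by (T1) applied to each block. So they belong to $\mathcal F$.

Put $\gamma=2-2\sqrt{1-a^2}\in[a^2,2a^2]$. If two sign vectors differ in $D_b$ places in block $b$, then

$$H^2(f_\xi,f_{\xi'})=2-2\prod_b(1-\gamma q^{-k}D_b).$$

Since $ra^2\le1$, this is at least $a^2q^{-k}\sum_bD_b$. For neighbours it is at most $4a^2q^{-k}\le1/n$. By (T5), the minimax risk is at least

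$$c\,ra^2\ge c\min\{d/k^{2s-1},\ 1,\ rq^k/n\}.$$

Here $k\le C\log n$, and either $q^k\ge n$ or $k=d$. The last expression is therefore at least $c\rho_{n,d}$. □

### Proof of Theorem 3

For $\theta\in\mathbb T$ put $f_\theta(x)=\prod_i\{(1-\delta)/q+\delta\mathbb I_{x_i=\theta_i}\}$. By (T1), $f_\theta\in\mathcal F$ for a small constant $\delta>0$. Put $p=(1-\delta)/q+\delta<1$, so that $f_\theta\le p^d$. Choose $\eta>0$ so that Hamming balls of radius $\eta d$ have at most $p^{-d/2}$ points.

Let $A_\theta$ be the set of $x$ that agree with $\theta$ in at least $(p-\delta\eta/2)d$ coordinates, and put $u=e^{-\delta^2\eta^2d/2}$. Hoeffding's inequality gives $f_\theta(A_\theta)\ge1-u$. Let $E$ be $A_\theta$ with the balls of radius $\eta d$ around the observations removed. Then

$$f_\theta(E)\ge1-u-np^{d/2}.$$

Now draw $\theta$ uniformly. Given $X_i=y$, its law is $f_y$. If $x$ lies outside the ball around $y$, the expected number of agreements between $x$ and $\theta$ is at most $(p-\delta\eta)d$. So $\Pr(x\in A_\theta\mid X_i=y)\le u$, and

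$$\mathbb E\sum_{x\in E}|\hat f(x)|\le u\,\mathbb E\sum_x|W(x,X_1)|.$$

Suppose that the risk is at most $1/2$ for every $\theta$. Then $\mathbb E_\theta\sum_x|\hat f(x)|\le3/2$. The identity

$$W(\cdot,X_1)=\mathbb E_\theta\hat f+n\{\mathbb E_\theta(\hat f\mid X_1)-\mathbb E_\theta\hat f\}$$

gives $\mathbb E\sum_x|W(x,X_1)|\le5n$. Considering the error on $E$, we obtain $1/2\ge1-u-np^{d/2}-5nu$. This forces $n>ce^{cd}$. □

### Proof of Theorem 4

**(i)** Tilting a pmf by $e^w$ moves it by at most $(\operatorname{osc}w)/4$ in TV. So (T3) applies with $J_{ij}=[\log f]_{\{i,j\}}/4$. For a suitable $\Lambda=\Lambda(q,L,\alpha)$,

$$\mathcal F_d(s,\min\{L,4\alpha\},1)\subset\mathcal D_\alpha\subset\mathcal F_d(s,L,\Lambda).$$

The claim follows from Theorem 2.

**(ii)** Fix $1<\gamma<\min\{\alpha,2\}$. Assign the spin $+1$ to level 0 and the spin $-1$ to the other levels. Let $\nu$ give mass $1/2$ to level 0 and share the rest equally. Form $r=\lfloor d/B\rfloor$ blocks of a large constant size $B$, with mean spins $M_1,\dots,M_r$, and put

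$$f_0(x)\propto\prod_i\nu(x_i)\exp\Big(\frac{\gamma B}2\sum_bM_b^2\Big).$$

Then $\alpha(f_0)\le\gamma$ and $\|\log f_0\|_{(s)}\le12+\log q$.

The blocks are independent Curie–Weiss models. Since $\gamma>1$, the law of $M_b$ converges, as $B\to\infty$, to the uniform law on two points $\pm M^*\ne0$. Let $\chi$ be smooth and odd, with $|\chi|\le1$ and $\chi=1$ on $[M^*/2,1]$. For large $B$, each of the events $\chi(M_b)=\pm1$ has probability at least $1/3$.

The Gilbert–Varshamov bound gives at least $e^{r/8}$ words $w\in\{\pm1\}^r$ at mutual Hamming distance at least $r/4$. Put

$$t_w=1-r^{-1}\sum_bw_b\chi(M_b).$$

Then $t_w+t_{w'}\ge1/2$ for distinct words. Let $\psi$ be smooth with $0\le\psi\le1$, $\psi(0)=1$ and $\psi=0$ on $[1/8,\infty)$. The functions $\psi(t_w)$ have disjoint supports in $[-1,1]^r$. Form $P=\lfloor e^{r/8}/2\rfloor$ disjoint pairs of words, let $\xi$ select one word from each pair, and define

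$$f_\xi\propto f_0e^{G_\xi},\qquad G_\xi=2r\sum_{w\in\xi}\psi(t_w).$$

A derivative of $G_\xi$ in $(M_b)$ of order at most $s$ that involves $l$ distinct blocks is $O(r^{1-l})$. So $[G_\xi]_S=O(B^{-|S|}r^{1-l})$ when $|S|\le s$ and $S$ meets $l$ blocks. There are $O(r^{l-1}B^{|S|-1})$ such sets of a given size containing a given variable. The implied constants do not depend on $B$ or $r$. Hence $\|G_\xi\|_{(s)}=O(1/B)$, and $f_\xi\in\mathcal D_\alpha$ for large $B$.

Put $v_w=e^{2r\psi(t_w)}-1$. By the spin symmetry of each block, the law of $v_w$ under $f_0$ does not depend on $w$. Its mean $\bar v$ is at least $3^{-r}(e^{2r}-1)\ge2$. We have

$$f_\xi=f_0\Big(1+\sum_{w\in\xi}v_w\Big)\Big/(1+P\bar v).$$

Thus $H^2(f_\xi,f_{\xi'})$ is exactly $\eta$ times the Hamming distance, where

$$\eta=\frac{2\,\mathbb E_{f_0}(\sqrt{1+v_w}-1)^2}{1+P\bar v}.$$

The inequalities $(v-1)/2\le(\sqrt{1+v}-1)^2\le v$ give $1/(3P)\le\eta\le2/P$. For $n\le P/2$, (T5) gives the lower bound $1/192$. □

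## References

Aerts M, Augustyns I, Janssen P (1997) Sparse consistency and smoothing for multinomial data. Stat Probab Lett 33:41–48

Aitchison J, Aitken CGG (1976) Multivariate binary discrimination by the kernel method. Biometrika 63:413–420

arXiv:2612.27425 (2026) Learning a distribution can be exponentially easier than learning its score. Preprint

Bauerschmidt R, Dagallier B (2024) Log-Sobolev inequality for near critical Ising models. Commun Pure Appl Math 77:2568–2576

Birgé L (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann Inst H Poincaré Probab Stat 42:273–325

Boucheron S, Lugosi G, Massart P (2013) Concentration inequalities. Oxford University Press, Oxford

Chandrasekaran G, Gaitonde J, Moitra A, Vasilyan A (2026) Low-degree learning from localization schemes. arXiv:2604.06109

Chen Y, Chewi S, Salim A, Wibisono A (2022) Improved analysis for a proximal algorithm for sampling. In: Conference on Learning Theory, PMLR 178

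Davies EB, Simon B (1984) Ultracontractivity and the heat kernel for Schrödinger operators and Dirichlet Laplacians. J Funct Anal 59:335–395

Devroye L, Mehrabian A, Reddad T (2020) The minimax learning rates of normal and Ising undirected graphical models. Electron J Stat 14:2338–2361

Diaconis P, Saloff-Coste L (1996) Logarithmic Sobolev inequalities for finite Markov chains. Ann Appl Probab 6:695–750

Georgii HO (2011) Gibbs measures and phase transitions, 2nd edn. De Gruyter, Berlin

Gross L (1975) Logarithmic Sobolev inequalities. Am J Math 97:1061–1083

Grund B, Hall P (1993) On the performance of kernel estimators for high-dimensional, sparse binary data. J Multivar Anal 44:321–344

Hall P, Titterington DM (1987) On smoothing sparse multinomial data. Aust J Stat 29:19–37

Harfouche L, Adjabi S, Zougab N, Funke B (2018) Multiplicative bias correction for discrete kernels. Stat Methods Appl 27:253–276

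Huang SC, Chi CM, Chen J (2026) Breaking the curse with BAND: nonparametric distribution estimation in high dimensions. arXiv:2607.26955

Impagliazzo R, Moore C, Russell A (2014) An entropic proof of Chang's inequality. SIAM J Discrete Math 28:173–176

Jones MC, Linton O, Nielsen JP (1995) A simple bias reduction method for density estimation. Biometrika 82:327–338

Lu SL, Yau HT (1993) Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. Commun Math Phys 156:399–433

Lucy LB (1974) An iterative technique for the rectification of observed distributions. Astron J 79:745–754

Marton K (2015) Logarithmic Sobolev inequalities in discrete product spaces: a proof by a transportation cost distance. arXiv:1507.02803

Richardson WH (1972) Bayesian-based iterative method of image restoration. J Opt Soc Am 62:55–59

Stroock DW, Zegarlinski B (1992) The logarithmic Sobolev inequality for discrete spin systems on a lattice. Commun Math Phys 149:175–193

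Terrell GR, Scott DW (1980) On improving convergence rates for nonnegative kernel density estimators. Ann Stat 8:1160–1163

Tsybakov AB (2009) Introduction to nonparametric estimation. Springer, New York
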